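# Corrected proximity guarantees for lifted relaxations of the cardinality-constrained Boolean quadric polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Ameur (2024) states that the $\ell_1$ distance between the cardinality-constrained Boolean quadric polytope and its lifted relaxation of order $r$ is at most $2k^2\min(1-(r/k)^2,\,1-k/n)$, where $k$ of the $n$ variables equal one and $2\le r\le k\le n$. This statement is false: we give a counterexample with $n=6$. We then give short proofs of two corrections. For the original relaxation, the bound holds with $(k/n)^2$ in place of $k/n$. If the constraints $X_{ij}\le 1$ are strengthened to $X_{ij}\le X_{ii}$, the bound holds exactly as published. For each fixed $r$, both corrections are asymptotically tight.

Keywords: Boolean quadric polytope, linear relaxations, lift-and-project, dependent rounding.

## 1. Introduction

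Fix integers $2\le r\le k\le n$. Write $[n]_k$ for the family of $k$-element subsets of $[n]=\{1,\dots,n\}$, and $1_S$ for the incidence vector of a set $S$. In matrix form, the cardinality-constrained Boolean quadric polytope is
$$U_k^n=\operatorname{conv}\{1_S1_S^t : S\in[n]_k\}.$$
Its points are the matrices $\mathbb E[1_S1_S^t]$, where $S$ is a random $k$-element set. Ben-Ameur [2] approximates it by the projection of a polytope $\overline{\mathcal H}^n_{k,r}$ that has an extra variable for each $r$-element set. The main theorem of [2] asserts that
$$\operatorname{dist}\big(U_k^n,\mathcal P_X(\overline{\mathcal H}^n_{k,r})\big)\le 2k^2\min\Big(1-\frac{r^2}{k^2},\ 1-\frac kn\Big).\tag{1}$$
Inequality (1) fails for $(n,k,r)=(6,4,3)$, so it cannot be proved in its stated generality. This note gives elementary proofs of what can be put in its place.

Section 2 discusses earlier work, and Section 3 states the results and defines the relaxations. Section 4 contains the counterexample and the proofs. Section 5 concludes.

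## 2. Related work

The Boolean quadric polytope goes back to Padberg [8], and its cardinality-constrained version was studied by Faye and Trinh [4]. The inequalities $X_{ij}\le X_{ii}$ are among those of McCormick [7]. Lifting by products of variables is the principle of the Sherali–Adams hierarchy [9].

The closest work is [2], and we know of no other treatment of (1). The term $1-r^2/k^2$ is correctly established there, using linear bijections between the relaxations for different values of $k$. Our Proposition 1 condenses that argument and keeps its two ideas: rescale to a point of $U_r^n$, then enlarge $r$-sets to $k$-sets.

The term $1-k/n$ comes from Proposition 2 of [2], which is proved by induction on principal submatrices. The inductive step deletes the sparsest row together with the matching column, but counts only the entries lost from the row. This is the source of the error.

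Our other tools are also known. Choosing a uniform $k$-set is the folklore algorithm for the densest $k$-subgraph problem. Rounding the linear relaxation of that problem gives a ratio of about $k/n$, an observation that we recall as due to Goemans (see [5] for this line of work). Proposition 3 is an entrywise analogue of it. Lemma 3 is the pairwise negative correlation of pivotal sampling, due to Deville and Tillé [3] and Srinivasan [10] and closely related to pipage rounding [1]. We include its proof. The affine-plane graphs in Proposition 4 are standard pseudo-random graphs [6].

## 3. Contributions and further notation

We prove the following.

- Inequality (1) is false (Example 1). It does hold when $nr^2\ge k^3$ or $k=n$.
- For all parameters, (1) becomes true after either of two changes: squaring $k/n$, or strengthening $X_{ij}\le1$ to $X_{ij}\le X_{ii}$ (Theorem 1).
- For fixed $r$, both corrected bounds are asymptotically attained at every limiting ratio $k/n\in(0,1)$ (Proposition 4).

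Each upper bound comes from choosing one random $k$-set and checking one entrywise inequality. No maps between relaxations or auxiliary polytopes are needed, and no result of [2] is used.

Inequalities between matrices are entrywise. We write $\sigma(A)=\sum_{i,j}A_{ij}$ and $\|A\|_1=\sum_{i,j}|A_{ij}|$, and $\operatorname{dist}$ is the Hausdorff distance for this norm. As in [2], $\mathcal H^n_{k,r}$ is the set of pairs $(X,\lambda)$ in which $X\ge0$ is a symmetric $n\times n$ matrix of trace $k$, and $\lambda=(\lambda_T)_{T\in[n]_r}\ge0$ satisfies
$$\sum_{T\ni i}\lambda_T=\binom{k-1}{r-1}X_{ii}\qquad(i\in[n]),\tag{2}$$
$$\sum_{T\supseteq\{i,j\}}\lambda_T=\binom{k-2}{r-2}X_{ij}\qquad(i\ne j).\tag{3}$$
We consider two subsets of it:

- $\overline{\mathcal H}^n_{k,r}$, the relaxation in (1), where $X_{ij}\le1$ for all $i,j$;
- $\widehat{\mathcal H}^n_{k,r}$, where $X_{ij}\le X_{ii}$ for all $i,j$.

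The projection onto the $X$ variables is denoted by $\mathcal P_X$.

## 4. Linear relaxations and random subsets

**Lemma 1.** *If $X\in\mathcal P_X(\mathcal H^n_{k,r})$, then $\sum_jX_{ij}=kX_{ii}$ for each $i$, and so $\sigma(X)=k^2$. Moreover,*
$$U_k^n\subseteq\mathcal P_X(\widehat{\mathcal H}^n_{k,r})\subseteq\mathcal P_X(\overline{\mathcal H}^n_{k,r}).$$

*Proof.* Summing (3) over $j\ne i$ gives $r-1$ times the left side of (2). Since $(r-1)\binom{k-1}{r-1}=(k-1)\binom{k-2}{r-2}$, we obtain $\sum_{j\ne i}X_{ij}=(k-1)X_{ii}$.

For the first inclusion, lift the vertex $1_S1_S^t$ by setting $\lambda_T=1$ if $T\subseteq S$ and $\lambda_T=0$ otherwise. For the second, the inequalities $X_{ij}\le X_{jj}$ give $kX_{ii}=\sum_jX_{ij}\le\operatorname{tr}X=k$, and so $X_{ij}\le X_{ii}\le1$. $\square$

To bound the Hausdorff distance, it therefore suffices to find a nearby $Z\in U_k^n$ for each $X$ in the relaxation.

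**Lemma 2.** *Let $X\in\mathcal P_X(\mathcal H^n_{k,r})$ and $Z\in U_k^n$. If $D\ge0$ and $Z-X\le D$, then*
$$2\sum_{(i,j):\,X_{ij}=0}Z_{ij}\ \le\ \|X-Z\|_1\ \le\ 2\sigma(D).$$
*The first inequality does not involve $D$ and always holds.*

*Proof.* Since $\sigma(X)=\sigma(Z)=k^2$, we have $\|X-Z\|_1=2\sum_{i,j}\max(Z_{ij}-X_{ij},0)$. Both inequalities follow. $\square$

**Example 1 (counterexample to (1)).** Take $(n,k,r)=(6,4,3)$. Let $\lambda_{\{1,2,3\}}=\lambda_{\{4,5,6\}}=2$, let all other $\lambda_T$ be zero, and let
$$X=\begin{pmatrix}B&0\\0&B\end{pmatrix},\qquad B=\begin{pmatrix}2/3&1&1\\1&2/3&1\\1&1&2/3\end{pmatrix}.$$
The trace is $4$ and all entries lie in $[0,1]$. Equation (2) reads $2=3\cdot\frac23$. Equation (3) reads $2=2\cdot1$ inside a block and $0=0$ across blocks. Hence $(X,\lambda)\in\overline{\mathcal H}^6_{4,3}$.

A $4$-element set splits between the blocks as $3+1$ or $2+2$, so it contains at least $6$ ordered pairs that cross them. Thus the entries of any $Z\in U_4^6$ in the two zero blocks of $X$ sum to at least $6$. Lemma 2 gives
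$$\|X-Z\|_1\ge12\qquad\text{for every }Z\in U_4^6.$$
However, the right side of (1) is $32\min(\frac7{16},\frac13)=\frac{32}3<12$.

We now turn to the upper bounds.

**Proposition 1.** $\operatorname{dist}\big(U_k^n,\mathcal P_X(\mathcal H^n_{k,r})\big)\le2(k^2-r^2)$.

*Proof.* Let $(X,\lambda)\in\mathcal H^n_{k,r}$. Summing (2) over $i$ gives $\sum_T\lambda_T=\binom kr$. Draw $T$ with probability $\lambda_T/\binom kr$, and enlarge it in any way to a $k$-set $S$. Put $Y=\mathbb E[1_T1_T^t]$ and $Z=\mathbb E[1_S1_S^t]$.

By (2) and (3), $Y_{ii}=\frac rkX_{ii}$ and $Y_{ij}=\frac{r(r-1)}{k(k-1)}X_{ij}$ for $i\neq j$, so $Y\le X$. Also $Y\le Z$, because $T\subseteq S$. Lemma 2 applies with $D=Z-Y$, and $\sigma(D)=k^2-r^2$. $\square$

**Proposition 2.** $\operatorname{dist}\big(U_k^n,\mathcal P_X(\overline{\mathcal H}^n_{k,r})\big)\le2k^2(1-k^2/n^2)$.

*Proof.* Let $X\in\mathcal P_X(\overline{\mathcal H}^n_{k,r})$, and put $Z=\mathbb E[1_S1_S^t]$ with $S$ uniform in $[n]_k$. All entries of $X$ and $Z$ lie in $[0,1]$, so Lemma 2 applies with $D_{ij}=Z_{ij}(1-X_{ij})$.

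The matrix $Z$ is constant on the diagonal and constant off it, and $X$ has the same trace and the same total as $Z$. Hence $\sum_{i,j}Z_{ij}X_{ij}=\sum_{i,j}Z_{ij}^2$. By Cauchy–Schwarz,
$$\sigma(D)=k^2-\sum_{i,j}Z_{ij}^2\le k^2-\frac{k^4}{n^2}.\qquad\square$$

To reach the term $1-k/n$, we use a random set that depends on the diagonal of $X$.

**Lemma 3** ([3, 10]). *If $x\in[0,1]^n$ and $\sum_ix_i=k$, then some $Z\in U_k^n$ satisfies $Z_{ii}=x_i$ for all $i$ and $Z_{ij}\le x_ix_j$ for all $i\ne j$.*

*Proof.* Use induction on the number of fractional coordinates of $x$. If there are none, take $Z=xx^t$. Otherwise there are at least two, say $a$ and $b$, because $k$ is an integer.

Move from $x$ along $d=1_{\{a\}}-1_{\{b\}}$, in each direction, as far as the cube allows. This gives points $x'$ and $x''$ with sum $k$ and fewer fractional coordinates, and $x=px'+(1-p)x''$ for some $p\in(0,1)$. Let $Z'$ and $Z''$ be the matrices given by induction, and put $Z=pZ'+(1-p)Z''$. Its diagonal is $x$. For $i\ne j$, the function $s\mapsto(x_i+sd_i)(x_j+sd_j)$ is concave, since $d_id_j\le0$. Therefore
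$$Z_{ij}\le px'_ix'_j+(1-p)x''_ix''_j\le x_ix_j.\qquad\square$$

**Proposition 3.** $\operatorname{dist}\big(U_k^n,\mathcal P_X(\widehat{\mathcal H}^n_{k,r})\big)\le2k^2(1-k/n)$.

*Proof.* Let $X\in\mathcal P_X(\widehat{\mathcal H}^n_{k,r})$ and $x_i=X_{ii}$. By Lemma 1, $x\in[0,1]^n$, so we may take $Z$ from Lemma 3. Put $D_{ij}=(x_i-X_{ij})x_j\ge0$. On the diagonal, $Z-X$ and $D$ both vanish. Off it, $Z_{ij}-X_{ij}\le x_ix_j-X_{ij}\le D_{ij}$, because $x_j\le1$. So Lemma 2 applies. Since $\sum_iX_{ij}=kx_j$, Cauchy–Schwarz gives
$$\sigma(D)=k^2-k\sum_jx_j^2\le k^2-\frac{k^3}{n}.\qquad\square$$

**Theorem 1.** *For all $2\le r\le k\le n$,*
$$\operatorname{dist}\big(U_k^n,\mathcal P_X(\overline{\mathcal H}^n_{k,r})\big)\le2k^2\min\Big(1-\frac{r^2}{k^2},\ 1-\frac{k^2}{n^2}\Big),\tag{4}$$
$$\operatorname{dist}\big(U_k^n,\mathcal P_X(\widehat{\mathcal H}^n_{k,r})\big)\le2k^2\min\Big(1-\frac{r^2}{k^2},\ 1-\frac kn\Big).\tag{5}$$
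*In particular, (1) holds whenever $nr^2\ge k^3$ or $k=n$.*

*Proof.* Both relaxations lie in $\mathcal H^n_{k,r}$. Propositions 1 and 2 therefore give (4), and Propositions 1 and 3 give (5). If $nr^2\ge k^3$ or $k=n$, the right sides of (1) and (4) are equal. $\square$

The next result shows that the dependence on $k/n$ is best possible in both bounds. It also shows that (1) fails for every fixed $r\geq 2$. It is not needed for Theorem 1.

**Proposition 4.** *Fix $r\ge2$ and $\rho\in(0,1)$. Let $q\to\infty$ through the primes, with $n=q^2$ and $k=\lfloor\rho n\rfloor$. Then*
$$\frac{\operatorname{dist}\big(U_k^n,\mathcal P_X(\overline{\mathcal H}^n_{k,r})\big)}{2k^2}\to1-\rho^2,\qquad\frac{\operatorname{dist}\big(U_k^n,\mathcal P_X(\widehat{\mathcal H}^n_{k,r})\big)}{2k^2}\to1-\rho.$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, assume $r\le\min(q,k)$ and identify $[n]$ with the plane $\mathbb F_q^2$. Select $m$ of its $q+1$ directions, where $1\le m\le q+1$. Choose uniformly one of the $mq$ lines with a selected direction, and then a uniform $r$-subset of that line. Let $\lambda_T$ be $\binom kr$ times the probability of obtaining $T$.

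A point is covered with probability $r/n$. Two distinct points are both covered with probability $\frac{r(r-1)}{mn(q-1)}$ if their direction is selected, and never otherwise. So (2) and (3) hold with $X_{ii}=k/n$ and, for $i\ne j$,
$$X_{ij}=\begin{cases}\dfrac{k(k-1)}{mn(q-1)}&\text{if the direction from $i$ to $j$ is selected,}\\[2mm]0&\text{otherwise.}\end{cases}$$

Fix a $k$-set $S$ and an unselected direction. The $q$ lines $L$ with that direction partition $S$. They contain $\sum_L|S\cap L|^2-k\ge k^2/q-k$ ordered pairs of distinct points of $S$, and $X$ vanishes on these pairs. Different directions give different pairs. By averaging over $S$ and applying Lemma 2, every $Z\in U_k^n$ satisfies
$$\frac{\|X-Z\|_1}{2k^2}\ge\frac{q+1-m}{q}\Big(1-\frac qk\Big).$$

For $m=\big\lceil\frac{k(k-1)}{n(q-1)}\big\rceil$, we have $(X,\lambda)\in\overline{\mathcal H}^n_{k,r}$ and $m/q\to\rho^2$. For $m=\big\lceil\frac{k-1}{q-1}\big\rceil$, we have $(X,\lambda)\in\widehat{\mathcal H}^n_{k,r}$ and $m/q\to\rho$. Both choices lie between $1$ and $q+1$. Since $q/k\to0$, the lower bounds follow. $\square$

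In [2], the bound (1) is also carried over to Sherali–Adams relaxations. For the usual hierarchy built on $\{x\in[0,1]^n:\sum_ix_i=k\}$, that conclusion is correct at level $r-1$. This level is a relaxation of $U_k^n$ whose variables include $y_A$ for $|A|\le r$, with $y_\emptyset=1$ and $X_{ij}=y_{\{i,j\}}$. For $|A|<r$, its constraints imply
$$0\le y_{A\cup\{i\}}\le y_A\quad(i\notin A),\qquad\sum_{i\notin A}y_{A\cup\{i\}}=(k-|A|)\,y_A.$$
Downward induction on $|A|$ gives
$$\sum_{T\in[n]_r:\,T\supseteq A}y_T=\binom{k-|A|}{r-|A|}\,y_A.$$
Setting $\lambda_T=y_T$ therefore yields a point of $\widehat{\mathcal H}^n_{k,r}$, and the bound (5) applies.

## 5. Concluding remarks

The published guarantee can be kept unchanged at the price of the McCormick inequalities $X_{ij}\le X_{ii}$, which require no new variables. Without them, $k/n$ must in general be replaced by its square. We have not determined every triple $(n,k,r)$ for which (1) holds for the original relaxation, and we make no claim of tightness when $r$ grows with $k$.
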